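# The Limits of Resplitting: Sharp Lower Bounds for Data-driven Error Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-driven error estimation bounds the maximum error of a class of estimates by a holdout discrepancy plus a pointwise confidence width. Krishnamurthy et al. (2024) propose to tighten this bound by minimizing over $m$ resplits, each at level $\delta/m$, and leave the resulting tradeoff open. We determine the best possible tradeoff for two-sided errors, uniformly over bounded classes whose expected discrepancy is small. No number of resplits reduces the discrepancy term. With Hoeffding widths, at least a fraction $\sqrt{4/\pi-1}-o(1)\approx0.52$ of the confidence width also remains, and this constant is optimal. The main tool is a new concentration inequality: the lower tail of the supremum of a bounded empirical process is governed by the actual variance of the supremum, in place of the weak variance in the Klein–Rio inequality.

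## 1 Introduction

We study the "resplitting problem". A sample is divided into a defining half and a holdout half, which give estimates $\hat\theta_h$ and $\hat\theta_{\mathrm{err},h}$ for each task $h$ in a class $\mathcal H$. Krishnamurthy et al. (2024) bound the maximum error of the first family by

$$\sup_{h\in\mathcal H}|\hat\theta_h-\hat\theta_{\mathrm{err},h}|+b(\delta),$$

where $b(\delta)$ is a confidence width for a single task. Their Remark 3.2 notes that splitting inflates the bound by a factor of two and suggests cross-fitting as a remedy. Their Appendix G proposes keeping the best of $m$ splits at level $\delta/m$, and asks for a sharper account of when the Bonferroni cost overtakes the gain. Our goal is to find how much can be gained.

**Example 1: Binary Classification.** Let $\mathcal H$ be all classifiers on $d$ equally likely inputs, with labels that are pure noise. For large $d$ and small $\delta$, about $\delta^{-2.66}$ resplits remove 48% of the Hoeffding width. We show that no bounded class with small expected discrepancy does better.

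**Example 2: Linear Contrasts.** Let $\mathcal H$ be all unit contrasts of an isotropic mean vector, with widths based on the true variance. Here resplitting can remove the entire confidence width. We show that, to first order, no class allows it to remove more.

The question turns on the lower tail of the discrepancy. The discrepancy involves two samples and the width only one, so standard concentration inequalities allow it to fall $\sqrt2$ times as fast as the width rises. They leave open that resplitting reduces the factor $2$ to $\sqrt2$. Gaussian approximation does not settle the matter for classes that grow freely with the sample.

**Contributions.** (i) **A variance-sensitive lower tail for empirical processes:** we replace the weak variance in the Klein–Rio inequality by the variance of the supremum itself (Theorem 2.2). (ii) **A finite-sample tradeoff:** one normalized variance bounds both the gain from resplitting and the number of useful resplits (Theorem 2.3). (iii) **Optimal constants:** up to vanishing terms, this variance is at most $1$ in general and at most $2-4/\pi$ for Hoeffding widths (Theorem 2.4). Examples 1 and 2 attain the resulting tradeoff curves. (iv) **Other cross-fitting schemes:** the factor of two also survives $K$-fold splits and all generic rules for merging confidence bounds (Section 4).

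### 1.1 Related Work

The statistic we study is a two-sided form of the **maximal discrepancy** of Bartlett et al. (2002), who control its deviations by bounded differences. The standard lower-tail form of **Talagrand's inequality** is due to Klein and Rio (2005). For a supremum $Z$ of centered sums with terms bounded by $R$, its variance factor is $\sigma^2+2R\,\mathbb EZ$, where $\sigma^2$ is the largest variance of a single sum. In our normalization these two tools give the constant $2$, where the optimal constants are $2-4/\pi$ and $1$, respectively.

**Variance-sensitive lower tails** are known for convex functions of Gaussian vectors (Paouris and Valettas, 2018; Valettas, 2019), with the optimal exponent due to Chen (2023). Huang et al. (2026) treat Cauchy-type measures. Fernández-Unzueta et al. (2025) show that the Ehrhard-type concavity behind the Gaussian bounds characterizes convex images of a Gaussian, which excludes every nonconstant bounded variable. Theorem 2.2 is an analogue of Chen's inequality for arbitrary bounded summands. We know of no earlier one. Its proof combines a sequential coupling, in the tradition of Marton (1996) and Samson (2007), with a discrete counterpart of Chen's stochastic control argument.

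Our **variance bounds** use three known ideas. The Gaussian Poincaré constant halves for even functions (Cordero-Erausquin et al., 2004). The variance of a maximum measures the noise stability of its maximizer (Chatterjee, 2014). Finally, the Majority Is Stablest theorem (Mossel et al., 2010), which builds on Borell (1985), bounds noise stability when influences are small. We derive the required small influences from convexity.

Rules for **merging inferences across splits** appear in Meinshausen et al. (2009) and Vovk and Wang (2020), and our lower bound covers them. It does not cover **rescaled resampling** (Arlot et al., 2010), which changes the coefficient of the discrepancy.

## 2 Resplitting Theory

We set up the problem (Section 2.1), prove the lower-tail inequality (Section 2.2), and derive the tradeoff (Section 2.3).

### 2.1 Problem Setup

Let $\mathcal H$ be finite or countable, and let $Y:\mathcal H\to[-1,1]$ be a random map with mean $\theta$. Write $\|y\|=\sup_h|y(h)|$. We observe $2n$ independent copies of $Y$. A split divides them into two sets of size $n$, with sample means $\hat\theta$ and $\hat\theta_{\mathrm{err}}$. We use three quantities.

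- The **discrepancy** is $D=\|\hat\theta-\hat\theta_{\mathrm{err}}\|$.
- The **complexity term** is $\mu=\mathbb ED$.
- The **width** is $b(\alpha)=s\sqrt{2\log(1/\alpha)/n}$, for a constant $s>0$.

The *Hoeffding width* has $s=1$. Given the defining half, the sign of each error is fixed, so one-sided Hoeffding bounds suffice. Theorem 2.2 of Krishnamurthy et al. then gives $\|\hat\theta-\theta\|\le D+b(\alpha)$ with probability at least $1-\alpha$.

The *variance width* has $s^2=\sup_h\operatorname{Var}Y(h)$. It is the leading term of Bernstein's width, so a lower bound on $D+b$ with this choice also applies to Bernstein's.

**Assumption 2.1 (Resplitting Scheme).** The $m$ splits are chosen independently of the data, with arbitrary dependence among themselves. Moreover, $s^2\ge\sup_h\operatorname{Var}Y(h)$.

This assumption holds throughout. If $D_j$ is the discrepancy of split $j$, the single-split bounds and the resplit bound are

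$$\hat\xi_j(\alpha)=D_j+b(\alpha),\qquad \hat\xi^{(m)}=\min_{j\le m}\hat\xi_j(\delta/m).$$

We describe the tradeoff by

$$r=\frac{\mathbb E\hat\xi^{(m)}-\mu}{b(\delta)},\qquad \kappa=\frac{\log m}{\log(1/\delta)},\qquad \nu=\frac{n\operatorname{Var}D+5\mu}{s^2}.$$

Thus $r$ is the fraction of the width that remains. A single split has $r=1$, and reducing the complexity term would require $r<0$.

### 2.2 Main Insight: The Actual Variance Controls the Lower Tail

We couple a typical sample with one tilted toward small values of the supremum, and evaluate the tilted sample at the typical sample's maximizer. The coupling is sequential, so each step can exploit only the information about that maximizer revealed so far. This brings in the martingale increments of the supremum, and hence its variance.

**Theorem 2.2 (Variance-Sensitive Lower Tail).** Let $X_1,\dots,X_N:\mathcal H\to\mathbb R$ be independent and centered. Suppose each $X_i(h)$ lies in a fixed interval of length at most $R$. Let

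$$Z=\sup_h\sum_iX_i(h),\qquad v=\operatorname{Var}Z+2R\,\mathbb EZ .$$

Then, for $0<\lambda<2/R$,

$$\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\frac{v\lambda^2}{2-R\lambda}.\tag{1}$$

Consequently, for $x\ge0$ and arbitrarily dependent copies $Z_1,\dots,Z_m$ of $Z$,

$$\Pr\Big(Z<\mathbb EZ-\sqrt{2vx}-\tfrac R2x\Big)\le e^{-x},\qquad \mathbb E\min_jZ_j\ge\mathbb EZ-\sqrt{2v\log m}-\tfrac R2\log m.\tag{2}$$

*Proof.* The bounds (2) are the standard consequences of the sub-gamma inequality (1) (Boucheron et al., 2013, Section 2.4 and Corollary 2.6). By bounded convergence, it suffices to prove (1) for finite $\mathcal H$.

**Step 1: Tilting.** Let $P_i$ be the law of $X_i$. Let $Q$ have density proportional to $e^{-\lambda Z}$ with respect to $\prod_iP_i$. Put

$$G_i(y_1,\dots,y_i)=\mathbb E\,e^{-\lambda Z(y_1,\dots,y_i,X_{i+1},\dots,X_N)}.$$

Under $Q$, the conditional density of the $i$th summand with respect to $P_i$ is $\rho_i(y)=G_i(y_{<i},y)/G_{i-1}(y_{<i})$.

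Changing one summand changes $Z$ by at most $R$. Hence $\sup\rho_i\le e^{\lambda R}\inf\rho_i$. Since $\inf\rho_i\le1$,

$$\sup\rho_i-\inf\rho_i\le e^{\lambda R}-1.\tag{3}$$

**Step 2: Coupling.** We construct pairs $(X_i,\tilde X_i)$ in order, and let $\mathcal F_i$ be generated by the first $i$ pairs. From now on $\rho_i$ is evaluated at $y_{<i}=\tilde X_{<i}$.

Draw $X_i\sim P_i$ independently of $\mathcal F_{i-1}$. Given $X_i=x$, draw $\tilde X_i$ from the measure

$$(\rho_i(y)-\rho_i(x))_+\,P_i(dy),$$

placing the remaining mass at $x$. This is possible because the displayed measure has mass at most $\int\rho_i\,dP_i=1$. Given $\mathcal F_{i-1}$, the density of $\tilde X_i$ at $y$ is

$$\int(\rho_i(y)-\rho_i(x))_+P_i(dx)+1-\int(\rho_i(x)-\rho_i(y))_+P_i(dx)=\rho_i(y).$$

Thus $\tilde X\sim Q$. Also, $X_{i+1},\dots,X_N$ are independent of $\mathcal F_i$.

**Step 3: Comparing the maxima.** Let $t\in\mathbb R^{\mathcal H}$ be the coordinate vector of the first maximizer of $\sum_iX_i$. Let $\tilde Z=\max_h\sum_i\tilde X_i(h)$. Then

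$$\tilde Z\ge Z+\sum_i\langle t,\tilde X_i-X_i\rangle.\tag{4}$$

Integrating out the later summands, define

$$\phi_i(x)=\mathbb E[Z\mid X_{<i},X_i=x],\qquad \tau_i(x)=\mathbb E[t\mid X_{<i},X_i=x],\qquad d_i=\phi_i-\int\phi_i\,dP_i.$$

The variables $d_i(X_i)$ are the martingale increments of $Z$. Therefore $|d_i|\le R$ and $\sum_i\mathbb E\int d_i^2\,dP_i=\operatorname{Var}Z$.

Since $t$ is a subgradient of the maximum,

$$B_i(x,y):=\phi_i(y)-\phi_i(x)-\langle\tau_i(x),y-x\rangle\ge0,\qquad B_i(x,x)=0.$$

Since $P_i$ is centered,

$$\iint B_i\,dP_i\,dP_i=\int\langle\tau_i(x),x\rangle P_i(dx)=\mathbb E[\langle t,X_i\rangle\mid\mathcal F_{i-1}].$$

By (3), the off-diagonal part of the coupling has density at most $e^{\lambda R}-1$ with respect to $P_i\otimes P_i$. Using $\mathbb E[t\mid\mathcal F_i]=\tau_i(X_i)$, we get

$$\begin{aligned}\mathbb E\langle t,\tilde X_i-X_i\rangle&=\mathbb E\big[\phi_i(\tilde X_i)-\phi_i(X_i)-B_i(X_i,\tilde X_i)\big]\\&\ge\mathbb E\int d_i\rho_i\,dP_i-(e^{\lambda R}-1)\,\mathbb E\langle t,X_i\rangle.\end{aligned}$$

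Now $\sum_i\langle t,X_i\rangle=Z$, so (4) gives

$$\mathbb E\tilde Z-\mathbb EZ\ge\sum_i\mathbb E\int d_i\rho_i\,dP_i-(e^{\lambda R}-1)\,\mathbb EZ.\tag{5}$$

**Step 4: Adding the entropy.** The definition of $Q$ and the chain rule for relative entropy give

$$-\log\mathbb Ee^{-\lambda Z}=\lambda\,\mathbb E\tilde Z+\sum_i\mathbb E\int\rho_i\log\rho_i\,dP_i.$$

Jensen's inequality, followed by Bennett's bound for the centered function $d_i$, gives

$$\int(\lambda d_i+\log\rho_i)\rho_i\,dP_i\ge-\log\int e^{-\lambda d_i}dP_i\ge-\frac{e^{\lambda R}-1-\lambda R}{R^2}\int d_i^2\,dP_i.$$

Combining these two displays with (5),

$$\log\mathbb Ee^{-\lambda(Z-\mathbb EZ)}\le\frac{e^{\lambda R}-1-\lambda R}{R^2}\operatorname{Var}Z+\lambda(e^{\lambda R}-1)\,\mathbb EZ.$$

For $0<u<2$ we have $e^u-1\le2u/(2-u)$, and hence $e^u-1-u\le u^2/(2-u)$. Since $\mathbb EZ\ge0$, this proves (1). ∎

**Remark (A Correction Term Is Necessary).** Unlike in the Gaussian case, one cannot take $v=\operatorname{Var}Z$. Let $N$ be even, let $x$ be uniform on $\{\pm1\}^N$, and maximize $\langle h,x\rangle$ over sign vectors $h$ with $\sum_ih_i\le0$. Then $Z=N-(\sum_ix_i)_+$, so $(N-Z)/\sqrt N$ converges to the positive part of a standard normal. This limit has variance below one, while its tail decays only at the standard normal rate.

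### 2.3 The Resplitting Tradeoff

**Theorem 2.3 (Finite-Sample Tradeoff).** For every class, distribution, $n$, $m$ and $\delta$,

$$r\ \ge\ \psi_\nu(\kappa):=\sqrt{1+\kappa}-\sqrt{\nu\kappa}.$$

In particular, if $\nu<1$, then $r\ge\sqrt{1-\nu}$, and $r>1$ whenever $\kappa>4\nu/(1-\nu)^2$. Moreover, with $\bar\nu=\max(\nu,1)$,

$$\mathbb E\hat\xi^{(m)}\ge\mu/\sqrt{\bar\nu},\qquad \Pr\big(\hat\xi_j(\alpha)<\mu/\sqrt{\bar\nu}\big)\le\alpha\quad\text{for all }\alpha\in(0,1).\tag{6}$$

*Proof.* Apply Theorem 2.2 to $Z=nD$, with index set $\mathcal H\times\{\pm1\}$ and one centered summand for each observation. Here $R=2$. Put

$$V_0=n\operatorname{Var}D+4\mu,\qquad V=V_0+\mu=\nu s^2,\qquad u=\sqrt{2x/n}.$$

After division by $n$, the deviation in (2) is $u\sqrt{V_0}+u^2/2$, with $x=\log m$ in the second bound.

We may replace this deviation by $u\sqrt V$. If $u\sqrt V\ge\mu$, the resulting bounds are trivial because $D\ge0$. Otherwise $u/2<\mu/(2\sqrt V)\le\sqrt V-\sqrt{V_0}$. Therefore

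$$\Pr\big(D<\mu-\sqrt\nu\,b(\alpha)\big)\le\alpha,\qquad \mathbb E\min_jD_j\ge\mu-\sqrt{\nu\kappa}\,b(\delta).\tag{7}$$

Adding $b(\delta/m)=\sqrt{1+\kappa}\,b(\delta)$ proves $r\ge\psi_\nu(\kappa)$.

For $\nu<1$, Cauchy–Schwarz gives $\sqrt{1-\nu}+\sqrt{\nu\kappa}\le\sqrt{1+\kappa}$, with equality at $\kappa=\nu/(1-\nu)$. Squaring shows that $\psi_\nu(\kappa)>1$ exactly when $\kappa>4\nu/(1-\nu)^2$.

Finally, (6) follows from (7), because $\sqrt{\bar\nu}\,(a+b)\ge a+\sqrt\nu\,b$ for $a,b\ge0$. ∎

The critical value is $\nu=1$. The next theorem shows that two-sided errors do not exceed it, up to lower-order terms. Its proof is in Appendices A and B. Put

$$\nu_*=2-4/\pi\approx0.727.$$

**Theorem 2.4 (Variance of the Discrepancy).**

(a) For every class and distribution, $n\operatorname{Var}D\le s^2+3\mu$.

(b) For each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$, such that $\mu+1/n\le\eta$ implies $n\operatorname{Var}D\le\nu_*+\varepsilon$.

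Substituting into Theorem 2.3 gives our main result.

**Corollary 2.5 (Limits of Resplitting).**

(a) For every class, distribution, $n$, $m$ and $\delta$,

$$r\ge\psi_{1+8\mu/s^2}(\kappa),\qquad \mathbb E\hat\xi^{(m)}\ge\underline\mu:=\frac{\mu}{\sqrt{1+8\mu/s^2}}.$$

(b) For each $\varepsilon\in(0,1/4)$ there is $\eta>0$ with the following property. With the Hoeffding width, if $\mu+1/n\le\eta$, then for all $m$ and $\delta$,

$$r\ge\psi_{\nu_*+\varepsilon}(\kappa),\qquad\text{and hence}\qquad \mathbb E\hat\xi^{(m)}\ge\mu+\sqrt{\tfrac4\pi-1-\varepsilon}\;b(\delta).$$

Numerically, $\sqrt{1-\nu_*}\approx0.523$ and $4\nu_*/(1-\nu_*)^2\approx38.94$. So once $\mu+1/n$ is below a universal constant, at least 52% of the Hoeffding width remains. Any $m\ge\delta^{-39}$ is then worse in expectation than a single split. The condition on $\mu$ asks only that uniform convergence hold at a fixed accuracy. For instance, it allows VC dimension as large as a small constant times $n$.

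## 3 Resplitting Examples

We show that both tradeoff curves are attained (Section 3.1). We then give a class on which resplitting never helps (Section 3.2), and explain the restriction to two-sided errors (Section 3.3).

### 3.1 Classes That Attain the Bounds

Let $I$ be uniform on $\{1,\dots,d\}$, let $\zeta$ be an independent uniform sign, and set $Y(h)=\zeta h_I$.

- **Example 1** has $\mathcal H=\{\pm1\}^d$ and the Hoeffding width. Set $\nu_0=\nu_*$.
- **Example 2** has $\mathcal H$ equal to a countable dense subset of the Euclidean unit sphere, and the variance width $s^2=1/d$. Set $\nu_0=1$.

**Proposition 3.1.** In either example, fix $\kappa_0>0$ and use $m=\lceil\delta^{-\kappa_0}\rceil$ independent uniform splits. Then

$$\lim_{\delta\to0}\ \lim_{d\to\infty}\ \lim_{n\to\infty}r=\psi_{\nu_0}(\kappa_0).$$

*Proof.* Let $U=\zeta e_I$, where $e_I$ is a coordinate vector. It is centered and has covariance $\mathrm{Id}/d$. Encode split $j$ by a balanced vector $x^j\in\{\pm1\}^{2n}$. Then $\sqrt nD_j$ is a norm of $n^{-1/2}\sum_ix_i^jU_i$: the $\ell_1$ norm in Example 1 and the $\ell_2$ norm in Example 2.

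For $j\ne j'$, we have $\langle x^j,x^{j'}\rangle/n\to0$ in probability. Condition on the splits and apply the multivariate Lindeberg theorem. The variables $\sqrt nD_j/s$ converge jointly to independent copies of

$$T_d=\sqrt{2/d}\,\sum_{a\le d}|g_a|\quad\text{(Example 1)},\qquad T_d=\sqrt2\,|g|_2\quad\text{(Example 2)},$$

where $g$ is standard normal in $\mathbb R^d$.

As $d\to\infty$, $T_d-\mathbb ET_d$ converges to $N(0,\nu_0)$ by the central limit theorem, together with the delta method in Example 2. Second moments stay bounded in each of these two limits, so expected minima converge. Writing $a_m$ for the expected maximum of $m$ independent standard normals,

$$\lim_{d\to\infty}\lim_{n\to\infty}r=\frac{\sqrt{2\log(m/\delta)}-\sqrt{\nu_0}\,a_m}{\sqrt{2\log(1/\delta)}}.$$

The claim follows from $a_m\sim\sqrt{2\log m}$. ∎

In both examples $\mu/s^2\to0$ in the innermost limit. Hence the constants $1$ and $\nu_*$ in Theorem 2.4 and Corollary 2.5 are optimal. In Example 1, the choice $\kappa_0=\nu_*/(1-\nu_*)\approx2.66$ attains $\sqrt{4/\pi-1}$, and resplitting helps for every $\kappa_0<4\nu_*/(1-\nu_*)^2$. In Example 2, the limit tends to zero as $\kappa_0\to\infty$.

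### 3.2 Independent Tasks

Let $Y$ consist of $d\ge2$ independent uniform signs, and take $s=1$. As $n\to\infty$,

$$\nu\to2\operatorname{Var}\big(\max_{a\le d}|g_a|\big)=O(1/\log d),$$

by the classical variance bound for independent Gaussian maxima (see Chatterjee, 2014). Suppose $\delta\le1/2$ and $d\ge\delta^{-C}$, for a large universal constant $C$. Then for large $n$, Theorem 2.3 shows that every $m\ge2$ is worse in expectation than one split. The weak variance cannot detect this, since it does not depend on $d$.

### 3.3 One-Sided Errors

Take a single uniform sign and the signed discrepancy $\hat\theta_{\mathrm{err}}-\hat\theta$. The argument of Proposition 3.1 gives

$$\sqrt n\,\mathbb E\hat\xi^{(m)}\to\sqrt{2\log(m/\delta)}-\sqrt2\,a_m.$$

This tends to $-\infty$ with $m$, although $\mu=0$. The procedure gains by selecting a defining half that overestimates the mean. So Corollary 2.5 fails for one-sided errors.

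The switching experiment of Krishnamurthy et al. uses their correlated finite-class simulation, which is one-sided. For two-sided errors with a common width, exchanging the halves leaves $D$ unchanged and only adds the Bonferroni cost.

## 4 Applications to Other Cross-Fitting Schemes

### 4.1 Replacing the Bonferroni Correction

A *merging rule at level $\delta$* maps random curves $U_1(\cdot),\dots,U_m(\cdot)$ to a number $A$, with the following guarantee. For every constant $T$, if $\Pr(U_j(\alpha)<T)\le\alpha$ for all $j$ and $\alpha$, then $\Pr(A<T)\le\delta$. Weighted Bonferroni is such a rule. So are the bounds obtained by inverting the quantile rule of Meinshausen et al. (2009) or the averaging rules of Vovk and Wang (2020).

**Corollary 4.1.** Every merging rule at level $\delta$ satisfies

$$\Pr\big(A(\hat\xi_1,\dots,\hat\xi_m)\ge\underline\mu\big)\ge1-\delta.$$

*Proof.* By (6) and Theorem 2.4(a), the curves $\hat\xi_j$ satisfy the hypothesis with $T=\underline\mu$. ∎

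### 4.2 The Factor of Two and $K$ Folds

Let the sample have size $N$, and let each holdout have size $n=\lfloor pN\rfloor$, where $0<p\le1/2$. The case $p=1/K$ corresponds to $K$ folds. Let $w=\mathbb E\|\bar Y_N-\theta\|$ be the expected maximum error without splitting.

**Corollary 4.2.** Fix $p$, $s$, a finite class, and a distribution under which $Y$ is not constant. For any sequence of resplitting schemes, with any number of splits,

$$\liminf_{N\to\infty}\frac{\mathbb E\hat\xi^{(m)}}{w}\ge\frac1{\sqrt{p(1-p)}}\ge2.$$

*Proof.* The proof of Theorem 2.3 applies unchanged, because each summand of $nD$ still has range at most $2$.

Let $G$ be a centered Gaussian vector with the covariance of $Y$. Then $\sqrt nD$ converges in law to $\|G\|/\sqrt{1-p}$, with convergence of the first two moments. Also $\sqrt n\,w\to\sqrt p\,\mathbb E\|G\|$. Hence $\mu/w\to1/\sqrt{p(1-p)}$.

Taking the limit in Theorem 2.4(a) gives $2\operatorname{Var}\|G\|\le s^2$. Thus $\lim\nu\le1/(2(1-p))\le1$, and (6) completes the proof. ∎

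For a single equal split, the ratio tends to $2+2s\sqrt{\log(1/\delta)}/\mathbb E\|G\|$. So the constant $2$ is optimal, and one split already approaches it for rich classes.

## 5 Conclusion

For two-sided errors, resplitting can shorten the confidence width but leaves the complexity term intact to first order. With Hoeffding widths, the best possible tradeoff is $\sqrt{1+\kappa}-\sqrt{(2-4/\pi)\kappa}$, and classification with noise labels attains it. Removing the factor of two therefore requires more than merging the single-split bounds.

**Limitations:** We treat a common, nonrandom width. This includes tasks normalized by known scales, but not by estimated ones. We do not cover holdouts larger than the defining set, or the one-sided localized bounds used for excess risk. The threshold $\eta$ in Theorem 2.4(b) is not explicit, and the optimal curves are attained as $\delta\to0$.

## References

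Arlot, S., Blanchard, G., and Roquain, E. Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Annals of Statistics*, 2010.

Bartlett, P. L., Boucheron, S., and Lugosi, G. Model selection and error estimation. *Machine Learning*, 2002.

Borell, C. Geometric bounds on the Ornstein–Uhlenbeck velocity process. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1985.

Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.

Chatterjee, S. *Superconcentration and Related Topics*. Springer, 2014.

Chen, W.-K. A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses. arXiv preprint, 2023.

Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *Journal of Functional Analysis*, 2004.

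Fernández-Unzueta, M., Melbourne, J., and Palafox-Castillo, G. On convex functions of Gaussian variables. arXiv:2510.06676, 2025.

Huang, Y., Tang, S., and Wang, S. From Cauchy to Gaussian: Sharp lower deviations and Ehrhard-type inequality. arXiv:2610.14880, 2026.

Khot, S., Kindler, G., Mossel, E., and O'Donnell, R. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 2007.

Klein, T. and Rio, E. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 2005.

Krishnamurthy, S. K., Lyubarskaja, A., Brunskill, E., and Athey, S. Data-driven error estimation: Excess risk bounds without class complexity as input. arXiv:2405.04636, 2024. Numbering follows the revised version.

Marton, K. A measure concentration inequality for contracting Markov chains. *Geometric and Functional Analysis*, 1996.

Meinshausen, N., Meier, L., and Bühlmann, P. p-values for high-dimensional regression. *Journal of the American Statistical Association*, 2009.

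Mossel, E., O'Donnell, R., and Oleszkiewicz, K. Noise stability of functions with low influences: Invariance and optimality. *Annals of Mathematics*, 2010.

Paouris, G. and Valettas, P. A Gaussian small deviation inequality for convex functions. *Annals of Probability*, 2018.

Samson, P.-M. Infimum-convolution description of concentration properties of product probability measures, with applications. *Annales de l'IHP, Probabilités et Statistiques*, 2007.

Valettas, P. On the tightness of Gaussian concentration for convex functions. *Journal d'Analyse Mathématique*, 2019.

Vovk, V. and Wang, R. Combining p-values via averaging. *Biometrika*, 2020.

---

## Appendix

- Appendix A proves Theorem 2.4(a), using the symmetry between the two halves.
- Appendix B proves Theorem 2.4(b), first for independent signs and then for equal splits.

We may assume that $\mathcal H$ is finite. Passing to a subclass can only decrease $\mu$, and variances converge along an increasing sequence of finite subclasses that exhausts $\mathcal H$. A *norming vector* for $y$ is a signed coordinate vector $t$ with $\langle t,y\rangle=\|y\|$.

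## A Proof of Theorem 2.4(a)

Pair the observations in the two halves, and let $W_1,\dots,W_n$ be their differences. These are independent and symmetric, with $\|W_i\|\le2$ and $\mathbb EW_i(h)^2\le2s^2$. Put

$$S=\sum_iW_i,\qquad Z=\|S\|=nD,\qquad \Delta_i=Z-\|S-W_i\|.$$

If $t$ norms $S$, then $\Delta_i\le\langle t,W_i\rangle$. Hence $\sum_i\Delta_i\le Z$.

Let $w_k$ be the squared $L^2$ norm of the order-$k$ part of the Hoeffding decomposition of $Z$ in $W_1,\dots,W_n$. Then

$$2\operatorname{Var}Z\le w_1+\sum_{k\ge1}kw_k.\tag{8}$$

**The sum.** This step is the usual Efron–Stein estimate. Let $t_i$ be a norming vector chosen as a function of $S-W_i$, and set $a_i=\langle t_i,W_i\rangle$. Then $a_i\le\Delta_i\le2$, $\mathbb Ea_i=0$, and $\mathbb Ea_i^2\le2s^2$. It follows that $\Delta_i^2\le a_i^2+4(\Delta_i-a_i)$. Therefore

$$\sum_kkw_k=\sum_i\mathbb E\operatorname{Var}\big(Z\mid(W_j)_{j\ne i}\big)\le\sum_i\mathbb E\Delta_i^2\le2ns^2+4n\mu.$$

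**The first-order part.** The vector $S'=S-W_i$ is symmetric. So for each fixed $y$,

$$\mathbb E\|S'+y\|=\tfrac12\,\mathbb E\big(\|S'+y\|+\|S'-y\|\big)\ge\mathbb E\|S'\|.$$

Thus $0\le\mathbb E[\Delta_i\mid W_i]\le2$, and

$$w_1=\sum_i\operatorname{Var}\big(\mathbb E[\Delta_i\mid W_i]\big)\le2\sum_i\mathbb E\Delta_i\le2n\mu.$$

Substituting into (8) gives $\operatorname{Var}Z\le ns^2+3n\mu$. Since $n\operatorname{Var}D=\operatorname{Var}Z/n$, the claim follows. ∎

## B Proof of Theorem 2.4(b)

### B.1 Independent Signs

Let $x$ be uniform on $\{\pm1\}^N$. Write $x^i$ for $x$ with coordinate $i$ flipped, and $x^{ij}$ for $x$ with both $i$ and $j$ flipped. For a function $a$ with Fourier coefficients $\hat a(S)$, define

$$\partial_ia(x)=\tfrac12x_i\big(a(x)-a(x^i)\big),\qquad \operatorname{Inf}_i^{\le k}(a)=\sum_{S\ni i,\ |S|\le k}\hat a(S)^2\le\mathbb E(\partial_ia)^2.$$

We use the following theorem of Mossel et al. (2010), in the low-degree form of Khot et al. (2007).

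**Majority Is Stablest.** For $\rho\in[0,1)$ and $\varepsilon>0$, there are $k$ and $\gamma>0$, independent of $N$, with the following property. If $a:\{\pm1\}^N\to[-1,1]$ has mean zero and $\max_i\operatorname{Inf}_i^{\le k}(a)\le\gamma$, then

$$\sum_S\rho^{|S|}\hat a(S)^2\le\frac2\pi\arcsin\rho+\varepsilon.$$

The left side is nondecreasing in $\rho$ and at most one. We apply the theorem on a finite grid and integrate over $\rho\in[0,1]$. For each $\varepsilon>0$, this gives $k$ and $\gamma$ for which the same hypotheses imply

$$\sum_S\frac{\hat a(S)^2}{|S|+1}\le1-\frac2\pi+\varepsilon.\tag{9}$$

**Lemma B.1.** For each $\varepsilon>0$ there is a constant $C_\varepsilon$ with the following property. Let $y_1,\dots,y_N,\theta\in[-1,1]^{\mathcal H}$, let $\bar y$ be the average of the $y_i$, and put $f(x)=\|\sum_ix_i(y_i-\theta)\|$. Then

$$\operatorname{Var}f\le N\Big(1-\frac2\pi+\varepsilon\Big)+C_\varepsilon(1+\mathbb Ef)+2N\|\bar y-\theta\|.$$

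*Proof.* Choose norming vectors $t(x)$ for $\sum_ix_i(y_i-\theta)$ so that $t(-x)=-t(x)$. Define

$$a_i=\langle t,y_i\rangle,\qquad c=\langle t,\theta\rangle,\qquad g_i=a_i-c.$$

The functions $a_i$ and $c$ are odd and take values in $[-1,1]$. Both $g_i$ and $\partial_if$ take values in $[-2,2]$.

**Step 1: Convexity bounds the influences.** The subgradient inequality $f(x^i)\ge f(x)-2x_ig_i(x)$ says that

$$\beta_i:=x_i(g_i-\partial_if)\ge0.$$

Put $q_i=\mathbb E\beta_i$. Since $\partial_if$ does not depend on $x_i$, and $\sum_ix_ig_i=f$,

$$\mathbb E|g_i-\partial_if|=q_i,\qquad\sum_iq_i=\mathbb Ef.\tag{10}$$

For $i\ne j$, the inequality $f(x^{ij})\ge f(x)-2x_ig_i(x)-2x_jg_j(x)$ gives

$$4x_ix_j\,\partial_i\partial_jf=f(x^{ij})-f(x^i)-f(x^j)+f(x)\ge-2(\beta_i+\beta_j).$$

The left side has mean zero, so its mean absolute value is twice the mean of its negative part. Hence $\mathbb E|\partial_i\partial_jf|\le q_i+q_j$. This also holds for $i=j$, because $\partial_i\partial_if=0$. As $\partial_j$ is an $L^1$ contraction, (10) yields

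$$\mathbb E(\partial_jg_i)^2\le2\,\mathbb E|\partial_jg_i|\le4q_i+2q_j.\tag{11}$$

**Step 2: Removing exceptional coordinates.** Take $k$ and $\gamma$ from (9), and set

$$J=\{j:q_j>\gamma/24\ \text{ or }\ \operatorname{Inf}_j^{\le k}(c)>\gamma/4\}.$$

Since $\sum_j\operatorname{Inf}_j^{\le k}(c)\le k$, we have $|J|\le(24\,\mathbb Ef+4k)/\gamma$. For $i,j\notin J$, (11) gives

$$\operatorname{Inf}_j^{\le k}(a_i)\le2\operatorname{Inf}_j^{\le k}(g_i)+2\operatorname{Inf}_j^{\le k}(c)\le\gamma.$$

Let $E_J$ average over the coordinates in $J$. Let $T_\rho$ be the noise operator, which multiplies $\hat a(S)$ by $\rho^{|S|}$. The operator $M=\int_0^1T_\rho E_J\,d\rho$ is self-adjoint and contracts the supremum norm. Its quadratic form is

$$\mathcal Q(a)=\mathbb E[a\,Ma]=\sum_{S\cap J=\emptyset}\frac{\hat a(S)^2}{|S|+1}\ge0.$$

Apply (9) to $E_Ja_i$ for $i\notin J$, and use $\mathcal Q(a_i)\le1$ for $i\in J$. This gives

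$$\sum_{i\le N}\mathcal Q(a_i)\le N\Big(1-\frac2\pi+\varepsilon\Big)+|J|.\tag{12}$$

**Step 3: Bounding the variance.** Separate the Fourier coefficients of $f$ according to whether $S$ meets $J$. Then

$$\operatorname{Var}f\le\sum_{j\in J}\mathbb E(\partial_jf)^2+\sum_{i\notin J}\mathcal Q(\partial_if)\le4|J|+\sum_{i\le N}\mathcal Q(\partial_if).$$

By (10),

$$\mathcal Q(\partial_if)-\mathcal Q(g_i)=\mathbb E\big[(\partial_if-g_i)\,M(\partial_if+g_i)\big]\le4q_i.$$

Since $a_i=g_i+c$ and $|\sum_ig_i|\le N\|\bar y-\theta\|$,

$$\sum_i\mathcal Q(g_i)=\sum_i\mathcal Q(a_i)-N\mathcal Q(c)-2\,\mathbb E\Big[(Mc)\sum_ig_i\Big]\le\sum_i\mathcal Q(a_i)+2N\|\bar y-\theta\|.$$

Together with (12), these bounds give

$$\operatorname{Var}f\le N\Big(1-\frac2\pi+\varepsilon\Big)+5|J|+4\,\mathbb Ef+2N\|\bar y-\theta\|.$$

The bound on $|J|$ completes the proof. ∎

### B.2 From Independent Signs to Equal Splits

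Let $X_1,X_2,\dots$ and $X_1',X_2',\dots$ be independent copies of $Y-\theta$. Define

$$Z_{p,q}=\Big\|\sum_{i\le p}X_i-\sum_{i\le q}X_i'\Big\|.$$

By Jensen's inequality, $\mathbb EZ_{p,q}$ is nondecreasing in each index. Also $\mathbb EZ_{p,p}/p$ is nonincreasing, because a sample mean is the average of its leave-one-out means. So for $0\le l\le n$,

$$\mathbb EZ_{n-l,n-l}\ge(n-l)\mu,\qquad\mathbb EZ_{n+l,n+l}\le(n+l)\mu.\tag{13}$$

Let $n+K\sim\mathrm{Bin}(2n,1/2)$ be independent of these sequences. Put $Z=Z_{n,n}$ and $Z^*=Z_{n+K,n-K}$. Then $Z$ has the law of $nD$. The variable $Z^*$ has the law of $F=\|\sum_{i\le2n}x_iX_i\|$, where the $x_i$ are independent uniform signs. By (13), $\mathbb EF\le2n\mu$.

**Step 1: The variance of $Z^*$.** Let $\bar F=\mathbb E[F\mid X]$, and let $\bar F_i$ be the same conditional expectation with the $i$th summand deleted. Then $0\le\bar F-\bar F_i\le2$. As in Appendix A, $\sum_i(\bar F-\bar F_i)\le\bar F$. The Efron–Stein inequality gives $\operatorname{Var}\bar F\le2\,\mathbb EF\le4n\mu$.

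Apply Lemma B.1 conditionally on $X$, with $N=2n$ and $y_i=X_i+\theta$. By the triangle inequality and Jensen's inequality, $\mathbb E\|\bar y-\theta\|\le\mathbb EZ_{n,0}/n\le\mu$. The law of total variance then gives

$$\operatorname{Var}Z^*\le n(\nu_*+2\varepsilon)+C_\varepsilon(1+2n\mu)+8n\mu.\tag{14}$$

**Step 2: Comparing $Z$ and $Z^*$.** Condition on $K$, and put $l=|K|$ and $Z_0=Z_{n-l,n-l}$. Each $Z'\in\{Z,Z^*\}$ is obtained by adding $2l$ independent centered terms to the sum defining $Z_0$.

Let $T$ be the inner product of the added terms with a norming vector for that sum. Then $Z'-Z_0\ge T$, while $T$ has conditional mean zero and conditional variance at most $2l$. By (13),

$$\mathbb E\big[|Z'-Z_0|\mid K\big]\le\mathbb E[Z'-Z_0-T\mid K]+\mathbb E\big[|T|\mid K\big]\le2l\mu+\sqrt{2l}.$$

We also have $|Z-Z^*|\le4l$ and $\mathbb El^2=n/2$. Therefore

$$\mathbb E(Z-Z^*)^2\le\mathbb E\big[8l\,(2l\mu+\sqrt{2l})\big]\le8n\mu+7n^{3/4}.\tag{15}$$

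**Step 3: Conclusion.** By (14), (15) and the triangle inequality for standard deviations,

$$\sqrt{n\operatorname{Var}D}\le\sqrt{\nu_*+2\varepsilon+C_\varepsilon(1/n+2\mu)+8\mu}+\sqrt{8\mu+7n^{-1/4}}.$$

The right side tends to $\sqrt{\nu_*+2\varepsilon}$ as $\mu+1/n\to0$, uniformly over classes and distributions. Since $\varepsilon$ is arbitrary, Theorem 2.4(b) follows. ∎
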